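# Polynomial-Time Projection Pursuit and the Estimation of Overcomplete Unnormalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time estimators for unnormalized models whose parameters are linear filters. Our starting point is that the low-dimensional projections of a well-concentrated distribution can be enumerated. From a sample, one can compute a polynomially long list of projections that reproduces the law of every $k$-dimensional projection to any fixed accuracy. No generative model is assumed. This solves projection pursuit in polynomial time under a Poincaré inequality, and it finds near-global maxima of the nonconcave contrastive objectives of Pihlaja, Gutmann and Hyvärinen for models with a fixed number of filters. Repeating the search at increasing frequencies recovers, to inverse-polynomial accuracy, every sharp expert of a log-concave product of experts. The filters need not be separated or incoherent, and the energy may contain an unknown smooth background. Finally, we show that every overcomplete energy-based ICA model with Laplace experts and leverage scores bounded below can be learned in total variation in polynomial time, with no further assumption.

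## 1 INTRODUCTION

Many unnormalized models apply nonlinear functions to the outputs of linear filters. The estimation problem is then the following. We observe independent copies of a random vector $x\in\mathbb R^n$ with density

$$p_d(x)=\frac{e^{-V(x)}}{Z},\qquad V(x)=V_0(x)+\sum_{j=1}^m G_j(b_j\cdot x),\qquad |b_j|=1,\tag{1}$$

and we want to find the filters $b_j$. Examples are projection pursuit densities (Friedman et al., 1984), energy-based independent component analysis (Teh et al., 2003) and fields of experts (Roth and Black, 2009). In the overcomplete case $m>n$, the constant $Z$ has no closed form in general.

Pihlaja et al. (2010) dealt with $Z$ by treating it as a parameter and contrasting the data with auxiliary noise. They tested their estimators on a four-dimensional ICA model, using Gaussian noise with the covariance of the data. Two difficulties remain in high dimensions. The estimator is a global maximizer of a function that is not concave in the filters. Moreover, Gaussian noise can require exponentially many samples when the whole density is fitted at once (Lee et al., 2023). Contrasting a few projections at a time avoids the second difficulty. The first then becomes the optimization problem of projection pursuit (Friedman and Tukey, 1974; Huber, 1985), which is usually attacked by local search (Hyvärinen, 1999).

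Existing guarantees concern other settings. Algorithms for ICA use independent latent sources (Frieze et al., 1996; Goyal et al., 2014; Podosinnikova et al., 2019), which overcomplete models of the form (1) do not have. Domingo-Enrich et al. (2021) prove statistical rates for such models, but no polynomial running time. For the supervised analogue, Fornasier et al. (2022) recover incoherent weights from queries. Diakonikolas et al. (2026) and Zheng (2026) learn positive ReLU networks without separation, using labelled Gaussian inputs. Here there are no labels, and the law of $x$ is the unknown.

We show that the search over projections can be done globally in polynomial time, and we use it to estimate (1). We know of no earlier result that does so without a generative model, or that learns an overcomplete model (1) in polynomial time without separated filters. Section 2 defines the search and gives its properties. Section 3 applies it to products of experts, and section 4 to ICA. Section 5 concludes, and the appendix contains the proofs.

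## 2 THE NEW SEARCH METHOD

We first relate contrastive estimation to projection pursuit. We then define the search and state what it achieves.

### 2.1 CONTRASTIVE ESTIMATION AS PROJECTION PURSUIT

Suppose the data have been whitened and the auxiliary density $p_n$ is standard normal. Consider the model $p_m(x)=p_n(x)\exp F(Ux)$. The $k\times n$ matrix $U$ has orthonormal rows, and $F$ contains the normalizing constant. For nonlinearities $g_1,g_2$, the objective of Pihlaja et al. (2010) is

$$J_g(U,F)=\mathrm E\,g_1\big(e^{F(Ux)}\big)-\mathrm E\,g_2\big(e^{F(z)}\big),\qquad z\sim\mathcal N(0,I_k).\tag{2}$$

It depends on $U$ only through the law of $Ux$. For $g_1(q)=\log q$ and $g_2(q)=q$, its supremum over $F$ is the negentropy of $Ux$ minus one. It therefore suffices to enumerate the laws of all projections.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|f\|^2=\mathrm E|f(x)|^2$. We call $x$ *admissible*, with constant $\Lambda\ge1$, if

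- $|\mathrm Ex|\le1$ and $|\mathrm{Cov}(x)-I|\le1/2$;
- $\mathrm E\exp(|u\cdot x|/\Lambda)\le2$ for every unit vector $u$;
- $\mathrm{Var}f\le\Lambda^s\|\nabla f\|^2$ for every $s$ and every polynomial $f$ of degree $s$.

Orthogonal projections of an admissible vector are admissible. The first condition is obtained by whitening with a polynomial number of samples. The other two then follow from a Poincaré inequality with bounded constant (Bobkov and Ledoux, 1997). Kannan et al. (1995) conjectured such an inequality for every whitened log-concave law. We do not use that statement.

Running times count real arithmetic operations, and $n\ge2$. "With high probability" means that any failure probability $\eta$ can be reached at an extra cost polynomial in $1/\eta$.

### 2.2 DEFINITION OF THE SEARCH

Section 3 needs a weighted version of the search. A *weight* is a complex linear functional $L$ with

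$$|L(f)|\le\|f\|+\|\nabla f\|\tag{3}$$

for all $C^1$ functions $f$ such that $f$ and $\nabla f$ grow polynomially. The basic example is $L=\mathrm E$.

Let $\kappa_s$ be the cumulant tensors of $x$. Define the symmetric Appell tensors $A_s(x)$ by

$$\frac{e^{\theta\cdot x}}{\mathrm Ee^{\theta\cdot x}}=\sum_{s\ge0}\frac{\langle A_s(x),\theta^{\otimes s}\rangle}{s!},\tag{4}$$

and put $\alpha_s=L(A_s)$. For a degree $K$, we use the tensors

$$\kappa_1,\quad\kappa_2-I,\quad\kappa_3,\dots,\kappa_K,\qquad \mathrm{Re}\,\alpha_s,\quad\mathrm{Im}\,\alpha_s\quad(1\le s\le K).\tag{5}$$

Given $y\in\mathbb R^n$, contract the first index of each tensor with $y$. For a tensor of order $s\ge2$, view the result as an $n\times n^{s-2}$ matrix; for $s=1$ it is a scalar. Let $M(y)=\sum_iy_iM_i$ be the block-diagonal matrix with these blocks, and set

$$N(y)=\|M(y)\|_{\rm op},\qquad \mathcal C=\big\{(\langle M_i,Y\rangle)_{i\le n}:\ \|Y\|_{\rm nuc}\le1\big\}.$$

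The seminorm $N$ is the support function of the convex set $\mathcal C$. The search has three steps, with constants depending on the desired accuracy.

1. Estimate the tensors (5).
2. Draw polynomially many standard normal vectors, divide them by a multiple of $\sqrt{\log n}$, and project them onto the estimated set $\mathcal C$. Each projection is a convex problem.
3. List the spans of all subsets, of bounded size, of the projected points.

The ingredients have precedents. Poincaré inequalities were iterated on polynomials by Adamczak and Wolff (2015) and by Kothari and Steinhardt (2017). Gaussian contractions are used in tensor decomposition by Ma et al. (2016) and by Schramm and Steurer (2017). Brandão and Harrow (2015) optimize tensor norms with small covering nets. Step 2 is an algorithmic form of Sudakov's inequality, and step 3 is analysed by the energy increment argument of Frieze and Kannan (1999).

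### 2.3 PROPERTIES OF THE SEARCH

Let $\theta_H$ denote the orthogonal projection of $\theta$ onto a subspace $H$.

**Theorem 1.** (Gaussian replacement) *Fix $\Lambda,k,R\ge1$ and $\varepsilon>0$. There are constants $K,\delta,C$ such that the following holds for every admissible $x$ and every weight $L$.*

1. *If $|\theta|\le R$ and $N(\theta-\theta_H)\le\delta$, then*
$$\Big|L\big(e^{i\theta\cdot x}\big)-e^{-|\theta-\theta_H|^2/2}\,L\big(e^{i\theta_H\cdot x}\big)\Big|\le\varepsilon.\tag{6}$$
2. *Suppose the entries of $\mathrm Ex^{\otimes s}$ and $L(x^{\otimes s})$, $s\le K$, are known to within $n^{-C}$. The search runs in time $n^C$ and lists subspaces of dimension at most $C$. With high probability, for every $k$-dimensional subspace $\mathcal S$ there is a listed $H$ such that $N(\theta-\theta_H)\le\delta$ for all $\theta\in\mathcal S$ with $|\theta|\le R$.*

Thus each projection behaves like a projection onto a listed subspace plus independent Gaussian noise. The classical results say that *most* projections are nearly Gaussian (Diaconis and Freedman, 1984). Theorem 1 also describes all the exceptional ones and shows how to find them.

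**Theorem 2.** (Projection pursuit) *Fix $\Lambda,k$ and $\varepsilon>0$. There is an algorithm that uses $n^C$ samples of an admissible $x$ and time $n^C$, and lists $k\times n$ matrices with orthonormal rows. With high probability, for every $k\times n$ matrix $U$ with orthonormal rows there is a listed $\hat U$ with*
$$|\mathrm Ef(Ux)-\mathrm Ef(\hat Ux)|\le\varepsilon$$
*for all 1-Lipschitz $f:\mathbb R^k\to[-1,1]$.*

One list serves all projection indices that are uniformly continuous in this distance. In particular, it serves the whole family (2).

**Corollary 1.** *Fix also continuously differentiable $g_1,g_2$ on $(0,\infty)$, and let $F$ range over the $\Lambda$-Lipschitz functions bounded by $\Lambda$. In polynomial time one can find, with high probability, a pair with $J_g(\hat U,\hat F)\ge\sup_{U,F}J_g(U,F)-\varepsilon$.*

The data need not follow the model here.

The exponent $C$ has to grow as $\varepsilon\to0$, at least for statistical query algorithms. Multiply a Gaussian density by $1+f(u\cdot x)$, where $u$ is hidden, $0<\sup|f|\le1/2$, and $f$ is orthogonal to the polynomials of degree $s\ge2$. The result has Poincaré constant at most 3. Distinguishing it from the Gaussian requires queries of accuracy $n^{-\Omega(s)}$ or $2^{n^{\Omega(1)}}$ queries (Diakonikolas et al., 2017). The next section shows that the exponent can nevertheless stay fixed when the experts have corners.

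## 3 PRODUCTS OF EXPERTS WITHOUT SEPARATION

### 3.1 RECOVERY OF THE FILTERS

We return to (1). Call expert $j$ *sharp* if $G_j'$ jumps by at least $1/\Lambda$ at a point $\beta_j$ where the density of $b_j\cdot x$ is at least $1/\Lambda$. For unit vectors, put $d(u,v)=\min(|u-v|,|u+v|)$.

**Theorem 3.** (Recovery of sharp experts) *Assume that*

1. *$x$ is admissible;*
2. *$V_0$ is $C^2$ and $0\preceq\nabla^2V_0\preceq\Lambda I$;*
3. *each $G_j$ is convex, the measure $G_j''$ has finite mass $a_j$, and $\sum_ja_jb_jb_j^T\preceq\Lambda I$.*

*Given $\Lambda$, an upper bound $\bar m$ on $m$, and $\varepsilon\in(0,1/2)$, an algorithm with time and sample size $(n\bar m/\varepsilon)^C$ outputs, with high probability, at most $m$ unit vectors with the following properties. Every sharp filter is within $d$-distance $\varepsilon$ of an output, and every output is within $\varepsilon$ of a filter. The constant $C$ depends only on $\Lambda$.*

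The algorithm knows neither $V_0$ nor the $G_j$, and $V_0$ need not have any parametric form. Filters may be arbitrarily close to each other. There may also be many experts that are not sharp.

The conditions hold after whitening, with a larger $\Lambda$, whenever $I\preceq\nabla^2V_0\preceq\Lambda I$ and condition 3 holds. Indeed, the Poincaré constant is then at most one. The largest eigenvalue $\mathcal I$ of the Fisher information for location satisfies $\mathcal I\le\Lambda+\Lambda\sqrt{\mathcal I}/2$, by (9) below and because one-dimensional marginal densities are at most $\sqrt{\mathcal I}/2$. Hence $I/\mathcal I\preceq\mathrm{Cov}(x)\preceq I$.

### 3.2 CHOICE OF FREQUENCIES

A corner makes the characteristic function $\varphi(\xi)=\mathrm Ee^{i\xi\cdot x}$ as large as $|\xi|^{-2}$, up to a constant, at points of the line $\mathbb Rb_j$ on every scale. By (6), a point where $\varphi$ is large lies close to a listed subspace. The frequency $|\xi|$ thus determines the angular accuracy.

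A direct search at high frequency would need a growing degree $K$. We instead take an approximate filter $u$ and search only for a bounded correction to $\omega u$, using the weight
$$f\mapsto\omega^2\,\mathrm E\big[e^{i\omega u\cdot x}f(x_{u^\perp})\big].$$
This functional satisfies (3) up to a constant *independent of $\omega$*. Each halving of the error therefore uses the same degree. Between halvings, a curvature test cuts the list back to at most $m$ entries. This alternation of extending and pruning resembles the algorithm of Kushilevitz and Mansour (1993), but it uses no queries.

## 4 THE OVERCOMPLETE ICA MODEL

The super-Gaussian model in the simulations of Pihlaja et al. (2010) is the square case of

$$p_d(x)\propto\exp\Big(-\sum_{j=1}^m|w_j\cdot x|\Big).\tag{7}$$

Let $W$ be the matrix with rows $w_j$, and assume it has rank $n$. The *leverage* of filter $j$ is $w_j^T(W^TW)^{-1}w_j$. It is unchanged by linear changes of coordinates.

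**Theorem 4.** (Overcomplete ICA) *Suppose every filter in (7) has leverage at least $1/\Lambda$. With time and sample size $(n/\varepsilon)^{C}$, where $C$ depends only on $\Lambda$, one can compute with high probability*

1. *the filter directions in whitened coordinates, to within $\varepsilon$ in the sense of theorem 3;*
2. *an explicit density within total variation distance $\varepsilon$ of $p_d$, together with its normalizing constant to relative error $\varepsilon$.*

Here admissibility is proved rather than assumed. All leverages equal one in the square case. In general they sum to $n$, so the theorem allows any fixed factor of overcompleteness. It covers unions of orthonormal bases, Gaussian random matrices with proportional dimensions (with high probability), and matrices with nearly parallel filters. The running time does not depend on the smallest angle between filters.

## 5 CONCLUSIONS

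The nonconcave search over filters can be carried out globally in polynomial time. For admissible data, the components that make a projection non-Gaussian are detected by a convex set of Gaussian width $O(\sqrt{\log n})$, and such a set can be enumerated. This gives near-global maxima of projection indices and contrastive objectives. With a coarse-to-fine refinement, it also estimates overcomplete models whose filters are in arbitrary position.

The results have limits. The exponents are large, so the algorithms establish tractability and are not practical recipes. Theorem 3 does not recover smooth or very weak experts. In particular, it does not cover the sub-Gaussian expert $|t|^3$ of Pihlaja et al. (2010). We also do not know whether theorem 4 holds in polynomial time without the bound on leverage.

## A PROOF OF THEOREM 1

Throughout, $c$ and $C$ denote positive constants independent of $n$.

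**Lemma 1.** *For fixed $K$ and $\Lambda$, the matrices $\sum_iM_iM_i^T$ and $\sum_iM_i^TM_i$ have operator norm at most $C$. Consequently $N(y)\le C|y|$, and $\mathrm EN(z)\le C\sqrt{\log n}$ for $z\sim\mathcal N(0,I_n)$.*

*Proof.* For a symmetric tensor $S$ of order $s$, let $P_S=\langle A_s(x),S\rangle$. By (4), for $s\ge1$ we have $\mathrm EP_S=0$ and $\partial_iP_S=sP_{S(e_i,\cdot)}$. Admissibility gives
$$\|P_S\|^2\le\Lambda^s\|\nabla P_S\|^2=\Lambda^ss^2\sum_i\|P_{S(e_i,\cdot)}\|^2 .$$
By induction, $\|P_S\|+\|\nabla P_S\|\le C|S|$. Hence $|\alpha_s|\le C$ by (3). The tensors $\kappa_1$ and $\kappa_2-I$ also have bounded Euclidean norm. The claim follows for all these blocks.

For a cumulant of order at least three, we must bound the operator norms of two reshapings: those that separate one index, or two indices, from the rest. Let $\Psi(\theta)=\log\mathrm Ee^{\theta\cdot x}$. Multiply (4) by $x$ or by $xx^T$ and take expectations. The left sides become $\nabla\Psi$ and $\nabla^2\Psi+\nabla\Psi\nabla\Psi^T$. Let $B_r$ be $\kappa_{r+1}$, viewed as a map from tensors of order $r$ to vectors. Comparing coefficients gives, for a vector $y$ and a matrix $Q$,
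$$\langle\kappa_{s+1},y\otimes S\rangle=\mathrm E[(y\cdot x)P_S],$$
$$\langle\kappa_{s+2},Q\otimes S\rangle=\mathrm E[(x^TQx)P_S]-\sum_{r=0}^s\binom sr\big\langle Q,(B_r\otimes B_{s-r})S\big\rangle .$$
The first identity gives $\|B_r\|_{\rm op}\le C$ for $0\le r\le K$. In the second, take $s\ge1$. Then $\mathrm EP_S=0$ and $\mathrm{Var}(x^TQx)\le C|Q|^2$, so the right side is at most $C|Q||S|$. This proves both bounds.

The bound $N(y)\le C|y|$ follows by Cauchy–Schwarz. For the last claim we use Tropp (2015, Theorem 4.1.1). If $d_1\times d_2$ matrices $M_i$ have both sums bounded by $v$ in operator norm, then $\mathrm E\|\sum_iz_iM_i\|_{\rm op}\le\sqrt{2v\log(d_1+d_2)}$. ∎

**Part 1.** Put $\lambda=1/(2R\Lambda)$. Polynomials are dense in the space of continuous $f$ with $f(t)e^{-\lambda|t|}\to0$, under the corresponding weighted supremum norm. Indeed, a continuous functional on this space is a measure with an exponential moment. If it annihilates all polynomials, its Fourier transform is analytic in a strip and has zero Taylor series, so the measure vanishes.

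Approximating $ie^{it}$ and integrating, we obtain for any $\varepsilon'>0$ a polynomial $\pi$ with
$$|\pi(t)-e^{it}|+|\pi'(t)-ie^{it}|\le\varepsilon'e^{\lambda|t|}.$$
Let $r=|\theta-\theta_H|$ and let $\zeta$ be an independent standard normal variable. The two terms in (6) are
$$L\big(f(\theta\cdot x)\big)\quad\text{and}\quad L\big(\mathrm E_\zeta f(\theta_H\cdot x+r\zeta)\big)$$
for $f(t)=e^{it}$. By (3) and the tail condition, replacing $f$ by $\pi$ changes each by at most $C\varepsilon'$, where $C$ depends only on $R$. Choose $\varepsilon'$ to make this at most $\varepsilon/3$, and let $K=\max(2,\deg\pi)$.

It remains to compare the two terms for $f(t)=t^s$ with $s\le K$. Write $T(\theta)$ for the full contraction of a tensor $T$ with copies of $\theta$. By (4), the terms equal
$$\sum_{a=0}^s\binom sa\alpha_a(\theta)\,\mathrm E(\theta\cdot x)^{s-a}\quad\text{and}\quad\sum_{a=0}^s\binom sa\alpha_a(\theta_H)\,\mathrm E(\theta_H\cdot x+r\zeta)^{s-a}.\tag{8}$$
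For each tensor $T$ in (5), telescoping gives
$$|T(\theta)-T(\theta_H)|\le KR^{K-1}N(\theta-\theta_H),$$
and both values are bounded by lemma 1. Adding $r\zeta$ changes only the second cumulant, by $r^2=|\theta|^2-|\theta_H|^2$. Hence the first $K$ cumulants of $\theta\cdot x$ and of $\theta_H\cdot x+r\zeta$ differ by at most $C\delta$. Moments are fixed polynomials in cumulants, so the expressions in (8) differ by at most $C\delta$. A small enough $\delta$ proves (6).

**Part 2.** Let $\delta'=\delta/(4R\sqrt k)$. The entries of (5) are fixed polynomials in the given moments, which are bounded. We may therefore assume that the estimated tensors have Euclidean error at most $\delta'$. Then lemma 1 holds for the estimates $\hat N$ and $\hat{\mathcal C}$, and $|\hat N(y)-N(y)|\le\delta'|y|$.

Let $\bar w=C\sqrt{\log n}$ bound $\mathrm E\hat N(z)$, let $t=8\bar w/\delta'^2$, and let $\Pi$ be the projection onto $\hat{\mathcal C}$. Fix $v\in\hat{\mathcal C}$. The point $\hat v=\Pi(v+z/t)$ satisfies
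$$|\hat v-v|^2\le\langle z/t,\hat v-v\rangle\le2\hat N(z)/t .$$
So $|\hat v-v|\le\delta'$ with probability at least $3/4$. The likelihood ratio of $z+tv$ with respect to $z$ has second moment $e^{t^2|v|^2}$, and $|v|\le C$. Cauchy–Schwarz now gives
$$\Pr\big(|\Pi(z/t)-v|\le\delta'\big)\ge\tfrac9{16}e^{-t^2|v|^2}\ge n^{-C}.$$
The set $\hat{\mathcal C}$ has a $\delta'$-net of size $e^{Cn}$. By a union bound over this net, polynomially many points $\Pi(z/t)$ form a $2\delta'$-net with high probability.

Let $u_1,\dots,u_k$ be an orthonormal basis of $\mathcal S$, and start with $H=\{0\}$. Suppose some residual $y=u_i-(u_i)_H$ has $\hat N(y)>3\delta'$. Then some projected point $\hat v$ has $\langle\hat v,y\rangle>\delta'$. Adding $\hat v$ to $H$ increases $\sum_i|(u_i)_H|^2$ by at least $\delta'^2/C$. This sum is at most $k$, so the process stops after a bounded number of steps.

The final $H$ is listed, and $N(u_i-(u_i)_H)\le4\delta'$ for all $i$. The triangle inequality for $N$ completes the proof. ∎

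## B PROOFS OF THEOREM 2 AND COROLLARY 1

It suffices to make the characteristic functions of $Ux$ and $\hat Ux$ agree to within a small constant $3\varepsilon'$ on a ball of large constant radius $R$. To see this, multiply a test function by a cutoff and convolve it with a narrow Gaussian. Since $\mathrm E|Ux|^2\le3k$, both operations change the expectations by arbitrarily little, uniformly in $U$ and $f$. The resulting function has Fourier transform bounded by $Ce^{-c|\xi|^2}$.

If $n$ is below a constant, we list a net of all matrices $U$. Otherwise, apply theorem 1 with $L=\mathrm E$, radius $R$ and accuracy $\varepsilon'$, using sample moments.

For a listed $H$, a uniformly random unit vector $y\in H^\perp$ has $\mathrm EN(y)\le C\sqrt{(\log n)/n}$, by lemma 1 and Jensen's inequality. By repeated sampling, checked with $\hat N$, we find a $k\times n$ matrix $Z$ with orthonormal rows in $H^\perp$, each of seminorm at most $\delta/(R\sqrt k)$. We list
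$$\hat U=Y+(I-YY^T)^{1/2}Z,$$
where $Y$ runs over a fine net of the $k\times n$ matrices with rows in $H$ and operator norm at most one. This net has constant size, and $\hat U$ has orthonormal rows.

For $|\xi|\le R$, (6) shows that $\varphi(\hat U^T\xi)$ is within $\varepsilon'$ of
$$\Phi_Y(\xi)=e^{-(|\xi|^2-|Y^T\xi|^2)/2}\varphi(Y^T\xi).$$
Given $U$, take the listed $H$ for its row space. Then $\varphi(U^T\xi)$ is within $\varepsilon'$ of $\Phi_{Y^*}(\xi)$, where $Y^*$ is $U$ with its rows projected onto $H$. Since $\Phi_Y(\xi)$ is $C$-Lipschitz in $Y$, a net point near $Y^*$ proves theorem 2.

For corollary 1, the functions $g_1(e^F)$ and $g_2(e^F)$ are uniformly bounded and uniformly Lipschitz. The allowed $F$ have a finite net in the supremum norm on any fixed ball, and the mass outside a large ball is uniformly small. Estimate (2) from fresh samples for every listed $\hat U$ and every $F$ in the net, and return the best pair. ∎

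## C PROOF OF THEOREM 3

We use theorem 1 in the following form.

**Lemma 2.** *Fix $R\ge1$ and $\sigma\in(0,1)$. Let $L$ be a weight with $|L(e^{i\theta\cdot x})|\le1$ for all $\theta$. From the moments in theorem 1, one can list points in polynomial time so that, with high probability, every $\theta$ with $|\theta|\le R$ and $|L(e^{i\theta\cdot x})|\ge\sigma$ lies within*
$$r(\sigma)=1+\sqrt{2\log(2/\sigma)}$$
*of a listed point.*

*Proof.* Apply theorem 1 with $k=1$ and $\varepsilon=\sigma/2$. Then (6) gives $e^{-|\theta-\theta_H|^2/2}\ge\sigma/2$. List a 1-net of the ball of radius $R$ in each $H$. ∎

The radius $r(\sigma)$ does not depend on $R$. Below, all constants depend only on $\Lambda$.

### C.1 CURVATURE OF THE DENSITY

Write $p=p_d$. It is log-concave with covariance at least $I/2$. Its one- and two-dimensional marginal densities are therefore bounded by an absolute constant (Lovász and Vempala, 2007). They are also continuous, since $p$ is positive everywhere.

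Let $\mathcal H_{j,t}$ be Lebesgue measure on the hyperplane $b_j\cdot x=t$. For a unit vector $u$, in the sense of distributions,
$$\partial_u^2p=(\partial_uV)^2p-\nu_u,\qquad \nu_u=p\Big[\partial_u^2V_0\,dx+\sum_j(b_j\cdot u)^2\!\int\mathcal H_{j,t}\,G_j''(dt)\Big].\tag{9}$$
The measure $\nu_u$ is positive. Its mass is at most $C$, by conditions 2 and 3.

If $f$ is constant along $u$, integration along lines gives $\int|f|\,\partial_u^2p=0$. Thus $\mathrm E[|f|(\partial_uV)^2]=\int|f|\,d\nu_u$. In particular $\|\partial_uV\|\le C$ for every unit $u$. Integrating along $b_j$ then gives the trace bound
$$\int|f|p\,d\mathcal H_{j,t}\le\int\big|\partial_{b_j}(|f|p)\big|\,dx\le\|\nabla f\|+C\|f\| .$$
Combining these facts, for $f$ constant along $u$,
$$\int|f|\,d|\partial_u^2p|\le2\int|f|\,d\nu_u\le C\big(\|f\|+\|\nabla f\|\big).\tag{10}$$
Taking $f=1$ shows that $\omega^2|\varphi(\omega u+\theta)|\le C$ whenever $\theta\perp u$. It also shows that the derivative of every one-dimensional marginal density is bounded by $C$.

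Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\psi(0)=1$. The curvature test is
$$D_h(u,\beta)=-\frac1{h^2}\,\mathrm E\,\psi''\Big(\frac{u\cdot x-\beta}h\Big)=-\int\psi\Big(\frac{u\cdot x-\beta}h\Big)\partial_u^2p .$$

**Lemma 3.** *Let $s_0=1/(2\Lambda^2)$. There are constants $h_0,c,C$ such that the following holds for $h\le h_0$.*

1. *$D_h(u,\beta)\le Ch/\min_jd(u,b_j)$ for all unit $u$ and all $\beta$.*
2. *If $j$ is sharp and $d(u,b_j)\le ch$, then $D_h(u,\beta)\ge7s_0/8$ for some $|\beta|\le C$.*
3. *If $j$ is sharp, then $\omega^2|\varphi(\omega b_j)|\ge c$ for some $\omega\in[c/h,C/h]$.*

*Proof.* By (9), $D_h(u,\beta)$ is at most the $\nu_u$-mass of the slab $|u\cdot x-\beta|\le h$. The term with $V_0$ contributes at most $Ch$. The component of $u$ orthogonal to $b_j$ has length at least $d(u,b_j)/\sqrt2$. By the bound on two-dimensional marginals, the slab has $p\mathcal H_{j,t}$-mass at most $Ch/d(u,b_j)$. Summing with condition 3 proves part 1.

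Now let $j$ be sharp, write $b=b_j$, and let $\rho=e^{-v}$ be the density of $b\cdot x$. By Prékopa's theorem, $v-G_j$ is convex. So $v''$ has an atom of mass at least $1/\Lambda$ at $\beta_j$. Since $|\rho'|\le C$, we have $\rho\ge1/(2\Lambda)$ on an interval of constant length around $\beta_j$. Chebyshev's inequality then gives $|\beta_j|\le C$. From $-\rho''=\rho v''-\rho'^2/\rho$ we get
$$D_h(b,\beta_j)\ge\Lambda^{-2}-Ch\ge s_0\qquad(h\le2h_0).\tag{11}$$

For part 2, change the signs of $b$, $\beta_j$ and the argument of $G_j$ if necessary, so that $|u-b|\le ch$. Write $u=\gamma(b+y)$ with $y\perp b$, $1/2\le\gamma\le1$ and $|y|\le2ch$. With $h'=h/\gamma$,
$$D_h(u,\gamma\beta_j)=-\gamma^{-2}\int\psi\Big(\frac{b\cdot x-\beta_j+y\cdot x}{h'}\Big)\partial_b^2p .$$
By (10) with $f=y\cdot x$, deleting $y\cdot x$ changes the integral by at most $C|y|/h'$. For small $c$, part 2 follows from (11).

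For part 3, write $\psi(t)=\int\hat\psi(\tau)e^{i\tau t}d\tau$. Then
$$D_h(b,\beta_j)=\int\hat\psi(\tau)e^{-i\tau\beta_j/h}(\tau/h)^2\varphi(\tau b/h)\,d\tau .$$
The function $\hat\psi$ is integrable and $(\tau/h)^2|\varphi(\tau b/h)|\le C$. So the part of the integral outside a suitable range $c\le|\tau|\le C$ is at most $s_0/2$. Part 3 follows from (11) and $|\varphi(-\xi)|=|\varphi(\xi)|$. ∎

### C.2 THE ALGORITHM

A list of unit vectors is *$\Delta$-accurate* if it has an entry within $d$-distance $\Delta$ of every sharp filter. Every step uses fresh samples.

**Start.** Let $h$ be a small constant. By lemma 3, each sharp $j$ has a point $\xi\in\mathbb Rb_j$ with $c/h\le|\xi|\le C/h$ and $|\varphi(\xi)|\ge ch^2$. Apply lemma 2 with $L=\mathrm E$, and normalize the nonzero listed points. The resulting list is $Ch\sqrt{\log(1/h)}$-accurate. Hence we can obtain a $\Delta_0$-accurate list in polynomial time, for any constant $\Delta_0>0$.

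Given a $\Delta$-accurate list with $\Delta\le\Delta_0\le1/2$, we now produce a $\Delta/2$-accurate list of size at most $m$. Put $h=\Delta/\Gamma$. The constant $\Gamma$ is chosen below, and the constants $C_1,\dots,C_4$ will not depend on it.

**Extension.** For each listed $u$ and each $\omega$ in a grid of spacing $c'h^2$ in $[0,C/h]$, define on $u^\perp$ the functional
$$L_{u,\omega}(f)=\omega^2\,\mathrm E\big[e^{i\omega u\cdot x}f(x_{u^\perp})\big]=-\int e^{i\omega u\cdot x}f\,\partial_u^2p .$$
By (10), after division by a constant it satisfies the hypotheses of lemma 2 for the admissible vector $x_{u^\perp}$. Its moments can be estimated from $\mathrm{poly}(n,1/h)$ samples.

Let $b_j$ be sharp, and choose its sign and a listed $u$ so that $|u-b_j|\le\Delta$. Let $\xi$ be the positive multiple of $b_j$ given by part 3 of lemma 3. Write $\xi=\omega^*u+\theta$ with $\theta\perp u$. Then
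$$\omega^*\ge\tfrac78|\xi|,\qquad|\theta|\le\Delta|\xi|\le C\Gamma .$$
Thus $|L_{u,\omega^*}(e^{i\theta\cdot x})|\ge c$. Since $\varphi$ is $C$-Lipschitz, half this bound holds at the nearest grid point $\omega$ when $c'$ is small.

Apply lemma 2 with $R=C\Gamma$ and this constant threshold, which does not depend on $\Gamma$. For each point $\hat\theta$ that it returns, list the normalization of $\omega u+\hat\theta$. One of these vectors, before normalization, is within a constant of $\xi$, and $|\xi|\ge c/h$. So the new list is $C_1h$-accurate.

**Pruning.** Let $\bar h=C_2h$, with $C_2$ so large that part 2 of lemma 3 applies at scale $\bar h$ to vectors within $C_1h$ of a sharp filter. For each new vector $u$, estimate $D_{\bar h}(u,\beta)$ to within $s_0/4$ on a grid of spacing $\bar h^4$ in $|\beta|\le1/\bar h$. Keep $u$ if some estimate is at least $s_0/2$.

The test is $C\bar h^{-3}$-Lipschitz in $\beta$. Hence, for small $\bar h$, all vectors within $C_1h$ of a sharp filter are kept. By part 1 of lemma 3, every kept vector is within $C_3h$ of some filter.

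Choose greedily a maximal $3C_3h$-separated subset of the kept vectors. No two of its members are within $C_3h$ of the same filter, so it has at most $m$ members. It is $C_4h$-accurate, where $C_4=C_1+3C_3$.

**Conclusion.** Set $\Gamma=2C_4$, and then take $\Delta_0$ small enough for the requirements on $h$ and $\bar h$. Each round halves $\Delta$. After $O(\log(1/\varepsilon))$ rounds, and at least one, both claims of the theorem hold. Every round calls lemma 2 with the same $R$ and $\sigma$, so it costs $(n\bar m/\varepsilon)^C$. There are polynomially many calls and estimates, and a union bound controls their failures. ∎

## D PROOF OF THEOREM 4

### D.1 ADMISSIBILITY

For the analysis, choose coordinates in which $W^TW=I$. Then $1/\Lambda\le|w_j|^2\le1$ and $m\le\Lambda n$. We represent $p_d$ as a Gaussian mixture, a device used for spectral gaps by Barthe and Klartag (2020).

**Lemma 4.** *For every polynomial $f$,*
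$$\mathrm{Var}f\le2\sum_j\mathrm E\big[(1+|w_j\cdot x|)(w_j\cdot\nabla f)^2\big].\tag{12}$$
*Moreover, $I/(4\Lambda)\preceq\mathrm{Cov}(x)\preceq3I$.*

*Proof.* Give $(x,r)\in\mathbb R^n\times(0,\infty)^m$ the density proportional to
$$\prod_j\exp\Big(-\frac{(w_j\cdot x)^2}{2r_j^2}-\frac{r_j^2}2\Big).$$
We have $\int_0^\infty e^{-t^2/(2r^2)-ar^2/2}dr=\sqrt{\pi/(2a)}\,e^{-\sqrt a|t|}$. This identity and its derivative at $a=1$ show that $x$ has law (7) and that $\mathrm E[r_j^2\mid x]=1+|w_j\cdot x|$.

Given $r$, the vector $x$ is centred Gaussian with covariance $\Sigma=(\sum_jw_jw_j^T/r_j^2)^{-1}$. The Gauss–Markov theorem gives
$$\Sigma\preceq\sum_jr_j^2w_jw_j^T.\tag{13}$$

The marginal of $r$ has potential $|r|^2/2+\frac12\log\det\Sigma^{-1}$. By the Cauchy–Binet formula,
$$\det\Sigma^{-1}=\sum_{|S|=n}\det(W_S)^2\prod_{j\in S}r_j^{-2}.$$
Normalize these terms to a probability distribution on subsets $S$. Under it, $j\in S$ has probability $\ell_j=w_j^T\Sigma w_j/r_j^2$. The Hessian of $\log\det\Sigma^{-1}$ equals $\mathrm{diag}(2\ell_j/r_j^2)$ plus a covariance matrix. Hence the potential has Hessian at least $\mathrm{diag}(\ell_j/r_j^2)$.

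For a strictly convex potential on a convex domain, the Brascamp–Lieb (1976) inequality bounds a variance by the mean of the inverse Hessian applied to the gradient. With $\bar f(r)=\mathrm E[f\mid r]$, it gives
$$\mathrm{Var}\,\bar f\le\mathrm E\sum_jr_j^2(\partial_j\bar f)^2/\ell_j .$$
Differentiation and Gaussian integration by parts yield
$$\partial_j\bar f=r_j^{-3}\,\mathrm{Cov}\big(f,(w_j\cdot x)^2\mid r\big)=r_j^{-3}\,\mathrm E\big[(w_j\cdot x)\,w_j^T\Sigma\nabla f\mid r\big].$$
By Cauchy–Schwarz, $(\partial_j\bar f)^2\le r_j^{-4}\ell_j\,\mathrm E[(w_j^T\Sigma\nabla f)^2\mid r]$. Summing over $j$ gives $\mathrm{Var}\,\bar f\le\mathrm E[\nabla f^T\Sigma\nabla f]$. The Gaussian Poincaré inequality bounds $\mathrm E\,\mathrm{Var}(f\mid r)$ by the same quantity. Together with (13), this proves (12).

Let $v=\|\mathrm{Cov}(x)\|_{\rm op}$. Taking expectations in (13) gives $v\le1+\sqrt v$, so $v\le3$.

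For the lower bound, let $s$ be the smallest standard deviation of the variables $w_j\cdot x$, and let $\rho_j$ be their densities. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007). By (9), the Fisher information for location is therefore
$$2\sum_j\rho_j(0)w_jw_j^T\preceq(2/s)I .$$
The Cramér–Rao inequality gives $\mathrm{Cov}(x)\succeq(s/2)I$. Thus $s^2\ge s/(2\Lambda)$, which proves the claim. ∎

Under a log-concave law, a polynomial $q$ of degree $s$ satisfies $(\mathrm Eq^4)^{1/4}\le C^s(\mathrm Eq^2)^{1/2}$ with an absolute constant $C$ (Bourgain, 1991; Carbery and Wright, 2001). Applying Cauchy–Schwarz to each term of (12), we get for $f$ of degree $s$
$$\mathrm{Var}f\le C^s\sum_j\|w_j\cdot\nabla f\|^2=C^s\|\nabla f\|^2 .$$
The tail condition holds for every centred log-concave law with bounded covariance.

By lemma 4, the map from our coordinates to empirically whitened ones has singular values bounded above and below, with high probability. The whitened vector is therefore admissible.

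Take $V_0=0$, $b_j=w_j/|w_j|$ and $G_j(t)=|w_j||t|$. Then $\sum_ja_jb_jb_j^T\preceq2\sqrt\Lambda\,I$. Each marginal is symmetric and log-concave with bounded variance, so its density at zero is bounded below. Every expert is thus sharp. These properties survive whitening, with a larger constant. Theorem 3 now proves part 1.

### D.2 THE DENSITY

Work in whitened coordinates, and run theorem 3 with accuracy $\tau$. Let $\chi(t)=\sqrt{t^2+\tau^2}$. Consider the convex energies
$$V_v(x)=\sum_uv_u\,\chi(u\cdot x),\qquad0\le v_u\le Cn,$$
where $u$ runs over the output.

Suppose $|u-b|\le\tau$. Outside an event of probability $C\sqrt\tau$, we have $|b\cdot x|\ge\sqrt\tau$ and $|(u-b)\cdot x|\le\sqrt\tau/2$. In that case $|\chi'(u\cdot x)-\mathrm{sign}(b\cdot x)|\le2\tau$. Assigning each filter to a nearest output therefore gives a feasible $v$ with $\|\nabla V_v-\nabla V\|\le Cn\tau^{1/4}$.

We fit $v$ by score matching (Hyvärinen, 2005). Integration by parts gives
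$$\mathrm E\big[\tfrac12|\nabla V_v|^2-\mathrm{tr}\,\nabla^2V_v\big]=\tfrac12\|\nabla V_v-\nabla V\|^2+\text{const}.$$
The left side is a convex quadratic in $v$. Its coefficients are means of variables bounded by $1/\tau$. For any $\lambda>0$, we can therefore find $\hat v$ with $\|\nabla V_{\hat v}-\nabla V\|\le\lambda$, using time and sample size polynomial in $n$ and $1/\lambda$.

Let $\hat p\propto\exp(-V_{\hat v}-\lambda|x|^2/2)$. By the Brascamp–Lieb inequality, its Poincaré constant is at most $1/\lambda$. Applying this to $\sqrt{p_d/\hat p}$ gives
$$\mathrm{TV}(p_d,\hat p)^2\le1-\Big(\int\sqrt{p_d\hat p}\Big)^2\le\frac1{4\lambda}\|\nabla V_{\hat v}+\lambda x-\nabla V\|^2\le Cn\lambda .$$
Take $\lambda=\varepsilon^2/(Cn)$. The potential of $\hat p$ is minimized at zero, and its Hessian lies between inverse-polynomial and polynomial multiples of $I$. Its normalizing constant can therefore be computed to relative error $\varepsilon$ in polynomial time by log-concave integration (Lovász and Vempala, 2006). ∎
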